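# Bounds on the range of rotor speeds at which a pendulum, a ball or a roller started from rest jams at resonance

Claude

*Autonomous unpublished manuscript*

The flat model of a balanced rotor on isotropic supports with one load is studied without averaging. Its parameters are the mass ratio $\varepsilon$, the support damping $b$, the load drag $\beta$ and the rotor speed $n$.

The resonant jamming mode exists up to a speed $n_3$, but a simulation in [1] reached it from rest on only about half of that range. Let $\Phi$ be the fraction of $(1,n_3]$ on which a start from rest leads to this mode. It is proved that:

– for all parameter values, a jamming mode is globally asymptotically stable exactly when it is the only one;

– if $\varepsilon\le b^3/60$, every motion tends to a jamming mode and a load started from rest tends to the slowest one, so $\Phi=1$;

– if $\varepsilon\le0.1$ and $\beta\le b\le\varepsilon^{1/3}/10$, the load misses the resonant mode at every $n\ge1+6\varepsilon^{2/3}/\beta$, so $\Phi\le6b/\varepsilon^{1/3}$;

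– this bound is exact up to a constant factor if, in addition, $b\ge\varepsilon^{2/3}$ and $b/\varepsilon^{1/3}$ is small enough.

In particular, the exponent 3 cannot be lowered.

**Keywords:** vibration exciter, Sommerfeld effect, load jamming, global stability, passage through resonance.

## 1. Introduction

A load that moves freely around the axis of a rotor can jam near the resonance speed. Paper [1] examines this as the simplest resonance vibration exciter. It finds all modes in which the load rotates uniformly and shows that the resonant one exists for $n\le n_3$.

The global behaviour is described in [1] from simulations at $\varepsilon=\beta=0.01$, $b=0.1$. A unique mode attracted all the computed motions, and no other steady motions appeared. A load started from rest jammed at resonance only for $n<6.2$, although $n_3\approx11.06$. The authors name this as a drawback of the technique.

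It is therefore natural to ask when the drawback can be removed, and how large it becomes when the damping is reduced to obtain stronger vibrations.

## 2. Literature review and problem statement

Jamming has been examined by approximate and numerical methods for:

– an auto-balancer with two rollers, with an estimate of the rotor speed at which jamming ends [2];

– unbalanced rotors with a limited drive, including their bifurcations and coexisting attractors [3, 4];

– a rotor accelerated by a constant torque, which must exceed a limiting value to pass the critical speed [5, 6].

These methods give useful numerical values. They do not establish where every motion ends.

The closest theory is that of autoresonance. Without damping, the resonance approximation of the present problem is the equation of an oscillator with a swept driving frequency. Capture there requires a drive above a threshold proportional to the power 3/4 of the sweep rate [7], with a numerically determined constant of about 0.41 (see, e.g., [8]). In the present variables this is a torque of order $\varepsilon^{2/3}$, so that exponent is not new as a prediction. The asymptotics and stability of autoresonant solutions are treated in [9, 10].

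Those results concern a reduced equation. The final mode of the machine is decided on a much longer time scale, where damping and backward whirl cannot simply be dropped. I know of no proof, for the full equations, of the global statements of [1] or of start-up bounds that are uniform in the damping.

## 3. The aim and objectives of the study

The aim is to determine how far the usable speed range of the exciter can be extended. The tasks are:

– to find when a jamming mode attracts all motions;

– to find a condition under which the bifurcation diagram of [1] is complete and the whole resonant range is usable;

– to bound the usable range from above when the damping is weak;

– to show that this bound has the correct order.

## 4. Methods for studying the motions in the large

A global Lyapunov function is obtained by factoring the symbol of a quadratic differential form, a technique from control theory [11]. Light loads are treated by an invariant cone, as in the theory of inertial manifolds [12]. Start-up is treated by explicit energy estimates.

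Two standard results are used.

– Suppose that all solutions of a smooth autonomous system in $\mathbb R^k$ exist for $t\ge0$ and eventually stay in one compact set. Then the union of the orbits bounded on all of $\mathbb R$ is Lyapunov stable and attracts every solution [13].

– Suppose that, in a smooth one-parameter family, a simple pair of nonzero eigenvalues of an equilibrium crosses the imaginary axis transversally, with no other eigenvalue on the axis. Then nonconstant periodic solutions exist for some nearby parameter values (Hopf's theorem [14]).

Differential inequalities for absolute values are understood almost everywhere.

## 5. Global behaviour and start-up of the system rotor – load

### 5. 1. The model

#### 5. 1. 1. Equations of motion and jamming modes

Let $z$ be the complex displacement of the rotor in fixed axes and $\varphi$ the absolute angle of the load. Put $v=\dot\varphi$ and $U=e^{i\varphi}$. The dimensionless equations of [1] become

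$$\ddot z+b\dot z+z+\varepsilon\ddot U=0,\qquad \dot v+\beta(v-n)+\operatorname{Im}(\bar U\ddot z)=0,\tag{1}$$

where $b,\beta,n>0$ and $0<\varepsilon<1$.

States that differ by a rotation are identified, so each one-parameter family of jamming motions is one equilibrium. A *start from rest* means $z=\dot z=v=0$ at $t=0$, with the rotor already turning at speed $n$.

The jamming frequencies are the roots of

$$N(\nu)=n,\qquad N(\nu)=\nu+\frac{\varepsilon b}{\beta}\frac{\nu^5}{D(\nu)},\qquad D(\nu)=(1-\nu^2)^2+b^2\nu^2 .$$

Equivalently, they are the real roots of the quintic $P=D\,(N-n)$. All of them are positive. With $m=2-b^2$,

$$(\nu^5/D)'=\nu^4(\nu^4-3m\nu^2+5)/D^2 .$$

So $N$ increases on $(0,1]$, and it increases everywhere if $b\ge1$.

For $b<1$, $N''$ has the sign of $m\nu^6+(3m^2-6)\nu^4-9m\nu^2+10$, which has at most two positive zeros by Descartes' rule. Hence either $N$ is increasing, or it has one local maximum $n_3$ followed by one local minimum $n_1$.

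In the second case, the *resonant mode* is the smallest root $\nu_1$ for $n\le n_3$. The *usable fraction* $\Phi$ is the measure of the set of $n\in(1,n_3]$ at which a start from rest tends to this mode, divided by $n_3-1$.

#### 5. 1. 2. Forward and backward whirl

For each motion there is a unique $Y$ such that

$$\ddot Y+b\dot Y+Y=U,\qquad z=-\varepsilon\ddot Y,$$

because double differentiation is invertible on the solutions of the homogeneous equation. The triple $(\bar UY,\bar U\dot Y,v)$ serves as the state, and

$$(1-\varepsilon)\dot v=\beta n-(\beta+\varepsilon b)v+\varepsilon\operatorname{Im}\big[\bar U\big((b^2-1)\ddot Y+b\dot Y\big)\big].$$

Since $|U|=1$, all motions exist for $t\ge0$ and eventually stay in one compact set.

For $b<2$ put

$$\omega=\sqrt{1-b^2/4},\quad \lambda=-b/2+i\omega,\quad q_+=\bar U(\dot Y-\bar\lambda Y),\quad q_-=\bar U(\dot Y-\lambda Y).$$

Then $|\lambda|=1$, and (1) is equivalent to

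$$\begin{gathered}\dot q_+=1+(\lambda-iv)q_+,\qquad \dot q_-=1+(\bar\lambda-iv)q_-,\\ (1-\varepsilon)\dot v=\beta n-(\beta+\varepsilon b)v-\frac{\varepsilon}{2\omega}\operatorname{Re}(\lambda^4q_+-\bar\lambda^4q_-).\end{gathered}\tag{2}$$

At a start from rest, $q_+=-1/\lambda$ and $q_-=-1/\bar\lambda$.

### 5. 2. Global stability of a unique jamming mode

Suppose that $\nu$ is the only real root of $P$. Put $L=-i\,d/dt$ and $\Pi(w)=1-w^2+ibw$. Then $U=\Pi(L)Y$, $LU=vU$ and $\ddot z=-\varepsilon L^4Y$. By (1),

$$\frac d{dt}\frac{(v-\nu)^2}{2}=-\operatorname{Re}\Big[\overline{(L-\nu)\Pi(L)Y}\;\big(\beta(L-n)\Pi(L)+i\varepsilon L^4\big)Y\Big].\tag{3}$$

The right side is a Hermitian form $\sum_{j,k\le4}c_{jk}\overline{L^jY}L^kY$. Its symbol $\sum c_{jk}w^{j+k}$ equals $-\beta(w-\nu)P(w)$.

The polynomial $(w-\nu)P(w)$ is nonnegative on $\mathbb R$. It therefore equals $|Q(w)|^2$ for a complex cubic $Q$ whose only real root is $\nu$. Adding $\beta|Q(L)Y|^2$ to the right side of (3) gives a form with zero symbol.

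For such a form, the polynomial $\sum c_{jk}w_1^jw_2^k$ is divisible by $w_2-w_1$. Time differentiation multiplies this polynomial by $i(w_2-w_1)$. So the form is the derivative of a real quadratic form $W$ in $Y,\dots,L^3Y$, which is a function of the state. Thus

$$V=\tfrac12(v-\nu)^2-W\quad\text{satisfies}\quad \dot V=-\beta|Q(L)Y|^2 .$$

Consider a motion bounded on all of $\mathbb R$. If $V$ is constant along it, then $Q(L)Y=0$. Boundedness forces $Y=Y_0e^{i\nu t}$, so the motion is the jamming mode.

In general $V$ is constant on each of the two limit sets of the motion. Both sets are therefore the jamming mode, and $V$ is constant along the motion itself. The first result in Section 4 now gives the following; its converse part is immediate.

**Theorem 1.** *For all $b,\beta,n>0$ and $0<\varepsilon<1$, a jamming mode is globally asymptotically stable if and only if it is the only jamming mode at that rotor speed.*

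### 5. 3. A load that is light compared with the cube of the damping

#### 5. 3. 1. An invariant cone

Let $\varepsilon\le b^3/60$. Theorem 1 covers $b\ge1$, so assume $b<1$. Put

$$\gamma_0=\frac b2,\quad \sigma_0=\frac{\beta+\varepsilon b}{1-\varepsilon},\quad \kappa=\frac{\varepsilon}{2\omega(1-\varepsilon)},\quad S=\frac{4\gamma_0^2}{25\kappa}.$$

Since $\omega(1-\varepsilon)>5/6$, we have $S>4/b$. Suppose that a real function $w$ and a function $e\ge0$ satisfy

$$|\dot w+\sigma_0w|\le\kappa e,\qquad \dot e\le-\gamma_0e+S|w|.\tag{4}$$

If $\sigma_0\ge\gamma_0/6$, then $\sigma_0\gamma_0>\kappa S$. Comparison with the linear system shows that $w$ and $e$ decay exponentially.

If $\sigma_0<\gamma_0/6$, consider the cone $\kappa e<\frac25\gamma_0|w|$:

– in its closure, $|w|^{\displaystyle\cdot}\ge-\frac{17}{30}\gamma_0|w|$;

– in its complement, $\dot e\le-\frac{18}{30}\gamma_0e$.

Hence a solution in the cone stays there, and $w$ keeps its sign. A solution that never enters the cone decays exponentially.

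#### 5. 3. 2. Convergence, start-up and stability

*Convergence.* By (2), $\limsup|q_\pm|\le2/b$, so eventually $|q_+|+|q_-|\le S$. Differentiating (2) then gives (4) for $w=\dot v$ and $e=|\dot q_+|+|\dot q_-|$.

Thus $\dot v$ either decays exponentially or eventually keeps its sign. In both cases the bounded function $v$ converges. By (2), $q_\pm$ converge too, and the limit is an equilibrium.

*Start-up.* Let $(\nu_1,q_\pm^*)$ be the slowest mode. Subtracting its equations from (2) gives (4) for

$$w=v-\nu_1,\qquad e=|q_+-q_+^*|+|q_--q_-^*|.$$

If $\sigma_0\ge\gamma_0/6$, both tend to zero. Otherwise note that at a start from rest

$$e=\nu_1(|q_+^*|+|q_-^*|)\le S|w|,\qquad \kappa S<\tfrac25\gamma_0 .$$

The motion starts in the cone, so $v<\nu_1$ forever. Its limit must be $\nu_1$.

*Stability.* The linearization at any mode also satisfies (4), and it has at most one eigenvalue with nonnegative real part. Only the case $\sigma_0<\gamma_0/6$ needs proof.

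If there were two such eigenvalues, their invariant subspace would contain, for each $T$, a nonzero solution with $w(T)=0$. This solution lies outside the cone on $[0,T]$, so its norm falls by at least the factor $e^{-3\gamma_0T/5}$. For large $T$ that is impossible in this subspace.

The Jacobian determinant of (2) is

$$-\frac{\beta}{1-\varepsilon}\,|\lambda-i\nu|^2\,|\bar\lambda-i\nu|^2\,N'(\nu),$$

so the sign of $N'$ decides stability.

**Theorem 2.** *Let $\varepsilon\le b^3/60$, with any $\beta,n>0$. Every motion tends to a jamming mode. A mode is asymptotically stable if $N'(\nu)>0$ and unstable if $N'(\nu)<0$. A start from rest tends to the slowest mode, so $\Phi=1$ whenever $n_3$ exists.*

#### 5. 3. 3. An example with a nonstationary motion

The convergence statement fails if $1/60$ is replaced by $15$. The mechanism is the classical destabilization by rotating damping (see [15]).

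Take $\varepsilon=15b^3$ and $\beta=2b$. Consider the mode $\nu=\omega+bd/2$ at $n=N(\nu)$, for $3\le d\le4$, and put $k=60d/(1+d^2)$. By (2), its eigenvalues $bs/2$ with $\operatorname{Re}s\ge-1/2$ are the roots of

$$s+4-\frac{k(s+2)}{(s+1)^2+d^2}=O(b).$$

The remainder is analytic, and the estimate is uniform together with first derivatives.

The limiting cubic is

$$s^3+6s^2+(9+d^2-k)s+4(1+d^2)-2k .$$

Its constant term is positive. Its Hurwitz determinant $50+2d^2-4k$ has positive derivative, equals $-4$ at $d=3$, and is positive at $d=4$.

So for small $b$ a simple pair crosses the imaginary axis transversally, with no other eigenvalue on it. By Hopf's theorem, (2) has a nonconstant periodic solution for some $n$.

### 5. 4. An upper bound on the usable range

#### 5. 4. 1. Equations in the resonance scale

From now on assume

$$\varepsilon\le0.1,\qquad \beta\le b\le\varepsilon^{1/3}/10.\tag{5}$$

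We have $N(1)=1+\varepsilon/(b\beta)$. Since $D(1+b)\ge5b^2$, also $N(1+b)<N(1)$. So the local maximum of $N$ exists and lies in $[1,1+b]$. The inequality $D\ge b^2\nu^2$ then gives

$$\frac{\varepsilon}{b\beta}\le n_3-1\le\frac{2\varepsilon}{b\beta}.\tag{6}$$

Define

$$h^3=\frac{\varepsilon\operatorname{Re}\lambda^4}{2\omega(1-\varepsilon)},\quad \eta=\frac{\operatorname{Im}\lambda^4}{\operatorname{Re}\lambda^4},\quad \Omega=\frac\omega h,\quad \gamma=\frac b{2h},$$

$$\sigma=\frac{\beta+\varepsilon b}{(1-\varepsilon)h},\qquad \tau=\frac{\beta(n-\omega)-\varepsilon b\omega}{(1-\varepsilon)h^2}.$$

Here $\tau$ is the scaled driving torque at resonance. Put $A=hq_+$, $B=hq_-$ and $v=\omega+h\delta$, and take $ht$ as the new time. Equations (2) become, exactly,

$$\begin{gathered}\dot A=1-(\gamma+i\delta)A,\qquad \dot B=1-(\gamma+i(\delta+2\Omega))B,\\ \dot\delta=\tau-\sigma\delta-\operatorname{Re}\big[(1+i\eta)A-(1-i\eta)B\big].\end{gathered}\tag{7}$$

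Let $A_0=(\gamma+i\delta)^{-1}$ and $B_0=(\gamma+i(\delta+2\Omega))^{-1}$. A start from rest is $\delta=-\Omega$, $A=A_0$, $B=B_0$.

Let $G(\delta)$ be the right side of the last equation at $A=A_0$, $B=B_0$. It is a positive constant multiple of $n-N(\omega+h\delta)$.

#### 5. 4. 2. Passage through resonance

Let $\beta(n-1)\ge6\varepsilon^{2/3}$. Under (5), $0.995\le\operatorname{Re}\lambda^4\le\omega$. Hence $h\ge0.79\varepsilon^{1/3}$ and $(1-\varepsilon)h^2\le0.63\varepsilon^{2/3}$, and

$$\tau\ge9,\quad \Omega>2,\quad \gamma\le\tfrac1{15},\quad \sigma\le\tfrac52\gamma,\quad |1+i\eta|\le1.01 .$$

Put $d=\tau/(2\sigma)$. Then $d\ge27$ and $\tau/d^2\le\gamma/5$.

The deviations $e_A=|A-A_0|$ and $e_B=|B-B_0|$ vanish initially and satisfy

$$\dot e_A\le-\gamma e_A+\frac{|\dot\delta|}{\delta^2},\qquad \dot e_B\le-\gamma e_B+\frac{|\dot\delta|}{(\delta+2\Omega)^2}.\tag{8}$$

As long as $|A|+|B|\le4$, we have $|\dot\delta-\tau+\sigma\delta|\le4.1$. Then $\delta$ increases until it reaches $d$. Afterwards it stays in $[d,3d]$, where $|\dot\delta|\le\tau$.

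During the increase, (8) gives $e_B\le1/\Omega-1/(\delta+2\Omega)$, so $|B|<1/2$. For $A$ there are three stages:

– for $\delta\le-2$, (8) gives $e_A\le1/2$, so $|A|\le1$;

– on $[-2,2]$ we have $\dot\delta>4$ and $|A|^{\displaystyle\cdot}\le1$, so $|A|\le2$;

– on $[2,d]$, (8) gives $e_A\le3-1/\delta$, so $|A|\le3$.

Later the forcing terms in (8) are at most $\gamma/5$. Thus $e_A\le3$, $e_B\le1/2$ and $|A|+|B|\le3.5+2/d<4$. The assumed bound therefore holds for all time.

For $\delta\ge d$ we have $|G'+\sigma|\le2.1/d^2\le\sigma/2$. Also $G(d)>0$. So $G$ has exactly one zero there. It is the fastest mode, and it lies beyond the local maximum of $N$.

Let $\bar e=\limsup(e_A+e_B)$. Since $|\dot\delta-G(\delta)|\le1.01(e_A+e_B)$ and $G'\le-\sigma/2$,

$$\limsup|G(\delta)|\le1.01\,\bar e,\qquad \limsup|\dot\delta|\le2.02\,\bar e .$$

Now (8) gives $\bar e\le4.04\,\bar e/(\gamma d^2)$. As $\gamma d^2\ge45$, we get $\bar e=0$, and the motion tends to the fastest mode. Together with (6), this proves the following.

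**Theorem 3.** *Let $\varepsilon\le0.1$ and $\beta\le b\le\varepsilon^{1/3}/10$. For every*

$$n\ge1+6\,\varepsilon^{2/3}/\beta$$

*a start from rest tends to the fastest mode, which is not the resonant one. Consequently $\Phi\le6b/\varepsilon^{1/3}$.*

### 5. 5. A matching lower bound

#### 5. 5. 1. Assumptions and the resonant mode

We now show that the load is captured if

$$\beta\le b,\qquad \varepsilon^{2/3}\le b,\qquad \sqrt{\varepsilon b}\le\beta(n-1)\le c\,\varepsilon^{2/3},\tag{9}$$

where $c$ is a small absolute constant.

These conditions give $b\le c^2\varepsilon^{1/3}$ and $\varepsilon^{1/3}\le c^2$, so they imply (5). As $c\to0$, $h^3\sim\varepsilon/2$ and $\tau\sim\beta(n-1)/h^2$. Therefore

$$\tau\le2c,\qquad h\le2\gamma\le2\tau^2,\qquad \sigma\le3\gamma,\qquad 0<\eta\le5\gamma h.\tag{10}$$

Below, the constants in $O(\cdot)$ and $\lesssim$ are absolute. The symbol $o(\cdot)$ refers to $\tau\to0$, uniformly under (10).

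Write $A=x+iy$ with $x=r\sin\theta$, $y=r\cos\theta$. Put

$$I=r^2/2,\qquad \varpi=|B|^2/2,\qquad J=\delta+I-\varpi .$$

From (7),

$$\begin{gathered}\dot r=\sin\theta-\gamma r,\qquad \dot\theta=\delta+\frac{\cos\theta}{r},\\ \dot J=\tau-\sigma\delta-\gamma r^2+\eta y+\gamma|B|^2+\eta\operatorname{Im}B.\end{gathered}\tag{11}$$

Since $G(-1)>0>G(0)$, there is an equilibrium with $-1<\delta_*<0$. Its frequency is below 1, so it is the resonant mode. Its values are marked by a star.

By (11), $r_*^2=\tau/\gamma+O(1)$ and $\sin\theta_*=\gamma r_*$. Hence

$$r_*\gtrsim\tau^{-1/2},\qquad hr_*^2\lesssim\gamma r_*^2\lesssim\tau,\qquad 0<\theta_*\lesssim\tau .\tag{12}$$

#### 5. 5. 2. The approach to the resonant mode

Define $R>0$ by $J=R^2/2-1/R$, and put

$$s=r/R=1+\xi,\quad \Gamma=1-\cos\theta,\quad \Delta=\frac{R^2-r^2}{2},\quad X=\frac{\Delta^2}{2R}+\frac{\xi^2}{2}+s\Gamma .$$

The quantity $X$ measures the swinging of the load relative to the whirl. Initially $r=|B|=h$, $J=-\Omega$ and $\sin\theta=\gamma h$. Thus $R\sim h$ and $\sqrt X=O(\gamma h)$.

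We work on an initial time interval on which

$$X\le\tau,\qquad |B|\le30h,\qquad R\le2r_*,\tag{13}$$

and improve all three bounds up to a time $T$ defined below. On this interval

$$|\theta|\lesssim\sqrt X,\qquad |\xi|\lesssim\sqrt{X/(1+R^3)},\qquad |\Delta|\le\sqrt{2RX}.$$

*The slow variable.* Since $\delta=\Delta-1/R+\varpi$, equations (11) give

$$\dot J=f+(2\gamma-\sigma)\Delta+e,\quad f=\tau+\frac\sigma R-\gamma R^2,\quad e=O(\gamma h(R+h)).\tag{14}$$

While $R\le r_*/2$, we have $\dot J\ge\tau/2$. So $R$ increases from $R(0)\ge h/2$, and

$$dt\le\frac2\tau\,(R+R^{-2})\,dR.\tag{15}$$

Let $t_1$ be the time at which $R=r_*/2$, and put $T=t_1+2\gamma^{-1}\ln r_*$. After $t_1$ we have $R\ge r_*/2$ and $-3\gamma\le df/dJ\le-\gamma$. Also $f=O(\gamma)$ at $J=J_*$. Hence (14) gives

$$-r_*^2e^{-\gamma(t-t_1)}-O(1+\sqrt{\tau r_*})\le J-J_*\le O(1+\sqrt{\tau r_*}).\tag{16}$$

This improves the bound on $R$. It also gives $f\ge-\gamma\sqrt{r_*}$ and $|\dot R|/R\lesssim\gamma$ for $t\ge t_1$.

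*The backward whirl.* We have $|\delta|\le1.1/h$, so $|B_0|\le2h$. The function $\hat B=B-B_0+iB_0^3x$ satisfies

$$\dot{\hat B}=-B_0^{-1}\hat B+iB_0^2(\dot\delta+x)+iB_0^3\dot x+3B_0^4x\dot\delta .$$

By (7), (10) and (12),

$$|\dot\delta+x|\le4\gamma/h,\qquad h|\dot x|\lesssim hr_*^{3/2}=o(1),\qquad h^2|x\dot\delta|=o(1).$$

So the forcing is at most $20\gamma h$. As $\operatorname{Re}B_0^{-1}=\gamma$ and $\hat B(0)=O(h^4)$, we get $|\hat B|\le20h$ and $|B|\le23h$.

*The swinging.* Put $p=\dot\theta-\varpi=\Delta-(\xi+\Gamma)/(Rs)$. The function

$$RX=\tfrac12(J-r^2/2)^2-r\cos\theta+R-\frac1{2R^2}$$

has partial derivatives $-rp$, $x$ and $\Delta$ with respect to $r$, $\theta$ and $J$. Therefore

$$(RX)^{\displaystyle\cdot}=\gamma r^2p+\varpi x+\Delta\dot J .$$

Define

$$g=\frac{Rf}{1+R^3},\qquad \mu=R(g+\gamma)=\frac{\tau R^2+(\sigma+\gamma)R}{1+R^3}>0 .$$

Substituting (14) and $\Delta=-R^2\xi(1+s)/2$ gives the identity

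$$\dot X=\mu p-\frac\mu R\,\frac{1+s}{s}\,\xi(\xi+\Gamma)-\Big(\frac g2+\sigma\Big)\frac{\Delta^2}{R}+\Big(g-\frac{\dot R}{R}\Big)X+\frac{\Delta e+\varpi x}{R}.\tag{17}$$

Its terms are estimated as follows:

– $-\xi(\xi+\Gamma)\le\min(\Gamma^2,|\xi|\Gamma)$;

– $g>0$ before $t_1$, and $g\ge-O(\gamma r_*^{-3/2})$ afterwards;

– $|g-\dot R/R|\lesssim\gamma\min(R^2,R^{-3/2})$, by (14);

– the last term is $O\big(h^2+\gamma h\min(R^2,R^{1/2})\big)\sqrt X$.

To remove the term $\mu p$, put $Z=(X-\mu\theta+2\mu^2)^{1/2}$. This is comparable to $\sqrt X+\mu$, and (17) gives

$$\dot Z\lesssim\alpha Z+|\dot\mu|+h^2+\gamma h\min(R^2,R^{1/2}),\qquad \alpha=\begin{cases}\mu X/R+\gamma R^2,&R\le1,\\ \tau R^{-7/2},&R>1.\end{cases}\tag{18}$$

First let $R\le1$. By (15), the elapsed time is $O(1/(\tau h))$, and $\int\gamma R^2dt\lesssim\gamma/\tau$. As long as $\int\mu X R^{-1}dt\le1$, Gronwall's inequality gives

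$$Z\lesssim\tau R^2+\gamma R+h/\tau .$$

This in turn gives

$$\int\frac{\mu X}{R}\,dt\lesssim\int_{h/2}^1\Big(\frac1R+\frac{\gamma}{\tau R^2}\Big)\Big(\tau^2R^4+\gamma^2R^2+\frac{h^2}{\tau^2}\Big)dR\lesssim\tau^2+\frac{h^2}{\tau^2}\ln\frac1h+\frac{\gamma h}{\tau^3}.$$

By (10) the right side is $o(1)$. So the condition persists, and $Z=O(\tau)$ up to $R=1$.

The remaining interval, up to $T$, has length $O(\gamma^{-1}\ln r_*)$. On it, by (12) and (15),

$$\int\alpha\,dt\lesssim1+r_*^{-3/2}\ln r_*,\qquad \int|\dot\mu|\,dt\lesssim\tau+\frac{\tau\ln r_*}{r_*},$$

$$\int\big(h^2+\gamma h\sqrt R\big)dt\lesssim h\sqrt{r_*}\ln r_*\lesssim\tau .$$

Hence (18) gives $X=O(\tau^2)$. All three bounds (13) are improved, so they hold on $[0,T]$.

#### 5. 5. 3. Convergence to the resonant mode

No positive lower bound on $\beta/b$ is assumed, so the swinging may be damped very weakly. The Lyapunov function must therefore be built from exact identities.

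Let a tilde denote the deviation from the equilibrium value. Write $\zeta=1/A=a-ik$, so that $a=\sin\theta/r$ and $k=\cos\theta/r$. Then

$$a_*=\gamma,\qquad k_*=-\delta_*,\qquad \dot\theta=\tilde\delta+\tilde k,\qquad \dot r/r=\tilde a .$$

Put $j=\tilde J-(2\gamma-\sigma)\tilde\theta$ and

$$\mathcal N=r_*\tilde\theta^2+\tilde\delta^2+j^2+\frac{|\tilde B|^2}{h},\qquad \mathcal D=\frac{\tilde\theta^2}{r_*^2}+\frac{\tilde\delta^2}{r_*^3}+j^2+\frac{|\tilde B|^2}{h}.$$

By Section 5. 5. 2, and in particular (16),

$$\mathcal N(T)\lesssim1+\tau r_*\lesssim\tau^{1/2}r_*.\tag{19}$$

We work in the larger region $\mathcal N\le\tau^{1/4}r_*$. There

$$\tilde I+\tilde\delta=j+O(\gamma|\tilde\theta|+|\tilde B|)=j+o(\sqrt{\mathcal D}).$$

It follows that $|\tilde r|\lesssim\sqrt{\mathcal N}/r_*$ and $|\tilde r|\lesssim\sqrt{r_*\mathcal D}$. Since $\theta=o(1)$,

$$\tilde a,\ \frac{\tilde x}{r_*^2}=\frac{\tilde\theta}{r_*}+o(\sqrt{\mathcal D}),\qquad \tilde k,\ \frac{\tilde y}{r_*^2}=o(\sqrt{\mathcal D}).\tag{20}$$

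From (11),

$$\dot j=-2\gamma(\tilde I+\tilde\delta)+O(\gamma)\big(|\tilde k|+h|\tilde y|+|\tilde B|\big)=-2\gamma j+\gamma\,o(\sqrt{\mathcal D}).\tag{21}$$

Define

$$F_1=y+\delta_*I+x_*\theta,\quad F_2=x-y_*\theta-x_*\ln r,\quad F_3=\operatorname{Re}\big[\zeta-\zeta_*\ln(\zeta/\zeta_*)\big].$$

Each has a critical point at the equilibrium. Using $y=2Ik$, $xa+yk=1$ and $\dot\zeta=\zeta(i\tilde\delta-\tilde\zeta)$, we obtain

$$\dot F_1=-\tilde\delta\tilde x-2\gamma\tilde I\tilde k,\quad \dot F_2=\tilde\delta\tilde y+\tilde x\tilde a+\tilde y\tilde k,\quad \dot F_3=\tilde\delta\tilde k-\tilde a^2+\tilde k^2 .$$

With $\Omega_*=\delta_*+2\Omega\sim2/h$, we also have

$$\Big(\frac{\Omega_*}{2}|\tilde B|^2\Big)^{\displaystyle\cdot}=-\gamma\Omega_*|\tilde B|^2+\tilde\delta\operatorname{Re}\big[(\gamma\bar B_*-1)\tilde B\big].$$

Put

$$E=\tfrac12\tilde\delta^2+\tfrac12\Omega_*|\tilde B|^2-\tilde F_1-\eta\tilde F_2+2\gamma\tilde F_3 .$$

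The last equation of (7) then gives

$$\begin{aligned}\dot E={}&-\sigma\tilde\delta^2-\gamma\Omega_*|\tilde B|^2-2\gamma\tilde a^2+2\gamma\tilde k(\tilde I+\tilde\delta+\tilde k)\\&-\eta(\tilde x\tilde a+\tilde y\tilde k)+O(\gamma h|\tilde\delta||\tilde B|).\end{aligned}$$

The terms on the second line are $O(\gamma hr_*^2\mathcal D)$ and $O(\gamma(hr_*)^{3/2}\mathcal D)$. By (12) and (20),

$$\dot E\le-2\gamma\Big(\frac{\tilde\theta^2}{r_*^2}+\frac{|\tilde B|^2}{h}\Big)+\gamma\,o(\mathcal D).\tag{22}$$

In the same way, (7) and (20) give

$$\big(\tilde\delta\tilde\theta/r_*^3\big)^{\displaystyle\cdot}=\frac{\tilde\delta^2}{r_*^3}-\frac{\tilde\theta^2}{r_*^2}+o(\mathcal D).\tag{23}$$

By (21)–(23), for small $\tau$,

$$V=E+\tfrac12j^2-\gamma\tilde\delta\tilde\theta/r_*^3\quad\text{satisfies}\quad \dot V\le-\tfrac12\gamma\mathcal D .$$

Taylor's formula gives $-\tilde F_1=\frac12r_*\tilde\theta^2+o(\mathcal N)$, $\tilde F_2=O(\mathcal N)$ and $\tilde F_3=O(r_*\mathcal D)$. Hence $\mathcal N/3\le V\le2\mathcal N$.

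By (19), the motion never leaves the region after time $T$. Since $\mathcal D\ge\mathcal N/r_*^3$, it converges exponentially to the resonant mode. Together with (6), this proves the following.

**Theorem 4.** *There is an absolute constant $c>0$ such that, if $\beta\le b$, $b\ge\varepsilon^{2/3}$ and*

$$\sqrt{\varepsilon b}\le\beta(n-1)\le c\,\varepsilon^{2/3},$$

*then a start from rest tends to the resonant mode. Consequently, for $\beta\le b$ and $\varepsilon^{2/3}\le b\le c^2\varepsilon^{1/3}/4$,*

$$\frac c4\,\frac{b}{\varepsilon^{1/3}}\le\Phi\le6\,\frac{b}{\varepsilon^{1/3}}.$$

## 6. Discussion of the results on the usable speed range

The drawback found in [1] is governed by the ratio $\varepsilon/b^3$. It is absent when this ratio is at most $1/60$. For $\varepsilon\le0.1$ and $\beta\le b$ it is present when the ratio is at least 1000, and the usable fraction tends to zero as the ratio grows.

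Reducing the support damping widens the range where the resonant mode exists in proportion to $1/b$. Under (5), however, the usable speeds stay below $1+6\varepsilon^{2/3}/\beta$, which does not depend on $b$.

This also limits the vibration amplitude, whose square is $\varepsilon\beta(n-\nu)/(b\nu)$ [1]. In the range of the two-sided bound, the largest resonant amplitude reached from rest has order $\varepsilon^{5/6}b^{-1/2}$. The mode with $\nu=1$ has amplitude $\varepsilon/b$.

The results have the following limitations:

– the constants are not optimized, and $c$ is not computed;

– Theorems 3 and 4 assume $\beta\le b$, and Theorem 4 omits the speeds with $\beta(n-1)<\sqrt{\varepsilon b}$;

– the rotor speed is constant, so a gradual run-up is not restricted by Theorem 3;

– the example of [1] has $\varepsilon/b^3=10$, so only Theorem 1 applies to it. That theorem confirms its global stability for $n<n_1$ and $n>n_3$.

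For comparison, the numerical autoresonance constant 0.41 corresponds formally to $\beta(n-1)\approx1.3\,\varepsilon^{2/3}$. For that example this gives $n\approx7$, against the observed 6.2–6.3. This value is neither proved nor used here.

## 7. Conclusions

1. A unique jamming mode is globally asymptotically stable for all values of the parameters.

2. If $\varepsilon\le b^3/60$, the bifurcation diagram of [1] is complete, and a load started from rest reaches the resonant mode wherever that mode exists. Neither statement holds with a smaller exponent of $b$.

3. If $\varepsilon\le0.1$ and $\beta\le b\le\varepsilon^{1/3}/10$, a start from rest fails at all $n\ge1+6\varepsilon^{2/3}/\beta$. At most the fraction $6b/\varepsilon^{1/3}$ of the resonant range is usable.

4. This fraction has the correct order when, in addition, $b\ge\varepsilon^{2/3}$ and $b/\varepsilon^{1/3}$ is small enough.
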